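# The Typical Zero-Forcing Gain of a Random Cell-Free Network Near Full Load, and the Iterations Needed to Compute It

Claude

*Autonomous unpublished manuscript*

**Abstract**—The SERE method of Niu, Hao, Wu and Wang estimates the gain of each user from a fixed-point system that remains finite under zero-forcing (ZF) when antennas outnumber users. We ask how large its solution is for a typical user, and how many iterations it takes to find, when the fraction $\varepsilon$ of spare antennas is small. We consider $L\ge\varepsilon^{-4}$ single-antenna base stations and $(1-\varepsilon)L$ users placed uniformly on a torus at fixed base-station density, with Rayleigh fading and a bounded path loss of exponent $\eta>2$. Up to powers of $\log(1/\varepsilon)$, the geometric mean of the ZF gain over positions and fading is $\varepsilon^{\max\{1,(\eta-1)/2\}}$. This holds both for the true channel and for SERE, and it extends to regularized ZF. Up to the same factors, stopping the first loop of SERE under ZF after $t\le1/\varepsilon$ iterations gives the geometric mean of a network with spare fraction $1/t$. The number of iterations that this loop needs for any fixed accuracy on most users does not grow with $L$.

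**Index Terms**—cell-free networks, zero-forcing, deterministic equivalents, fixed-point iteration, stochastic geometry

## I. Introduction

In a clustered cell-free network, the base stations (BSs) of each subnetwork serve their users jointly. Niu et al. [1] estimate the resulting rates from the diagonal entries of a resolvent. Their stabilized equations cover ZF whenever the antenna-to-user ratio $\beta$ exceeds one. They test the method on uniformly placed single-antenna BSs with path-loss exponent $3.5$, using $\beta\ge2$ and 50 iterations.

This leaves open what happens to an individual entry as $\beta$ approaches one. For a co-located array, the ZF gain is proportional to $\varepsilon=1-1/\beta$. A random network may behave differently, because regions of diameter up to about $1/\varepsilon$ often contain more users than antennas.

To our knowledge, existing results do not settle this question. The random matrix results [2]–[4] assume that each link carries a vanishing share of the received power, which fails at fixed BS density. For arbitrary link powers, [5] gives approximations. Cooperative receivers in Poisson networks are analyzed asymptotically in [6]. The closest result is due to Wang and Dai [7]. For $L$ random antennas and $K\ll L$ users, they give a lower bound on the ZF rate whose gain scales as $(L-K+1)^{\eta/2}$. On the algorithmic side, the iteration of [1] is a form of Sinkhorn scaling. The bounds in [8], [9] control its marginal residuals, whereas the gains are the scaling factors themselves.

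In this paper, we determine the mean logarithm of a user's gain up to $O(\log\log(1/\varepsilon))$, under the assumptions in the abstract. The exponent is

$$b=\max\{1,(\eta-1)/2\}$$

for both the true channel and SERE (Theorem 1). We then determine how the ZF iterates approach this value (Theorem 2), and deduce the ergodic rate at high signal-to-noise ratio (Corollary 1).

The proof has two main steps. At $\beta=1$, the symmetry between users and BSs fixes the typical regularized gain. We then show that this value persists for nearby loads, because a small change of load is hidden by local density fluctuations. This step adapts the argument of Imry and Ma [10] and Aizenman and Wehr [11] that disorder rounds off first-order transitions in two dimensions.

## II. System Model

### A. Signal Model

Consider one subnetwork on a square torus $\mathbb T$ of area $L$, with sup-norm distance $|\cdot|$. The BS positions $y_1,\dots,y_L$ and user positions $x_1,\dots,x_K$ are independent and uniform. Every node has one antenna. Given the positions, $\mathbf G\in\mathbb C^{K\times L}$ has independent entries $\mathcal{CN}(0,\theta_{ij})$, where $\theta_{ij}=\theta(x_i-y_j)$. The path loss $\theta\le1$ is even and satisfies

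$$C_0^{-1}(1+|x|)^{-\eta}\le\theta(x)\le C_0(1+|x|)^{-\eta},\qquad \eta>2. \tag{1}$$

At any fixed BS density, the three-slope law of [1] satisfies (1) with $\eta=3.5$.

We write $\varepsilon=1-K/L$ and $\ell=\log(1/\varepsilon)$, and assume throughout that

$$\varepsilon>0\text{ is sufficiently small},\qquad L\ge\varepsilon^{-4}. \tag{2}$$

The smallness threshold, the constants $c,C>0$ and the constants in $O(\cdot)$ depend only on $\eta$ and $C_0$. Logarithms are natural. Expectations are over positions and fading.

### B. Gains and Their Estimates

For $a\ge0$, let $\mathbf Q(a)=(\mathbf G\mathbf G^\dagger+a\mathbf I)^{-1}$. The unit-norm ZF beam of user $k$ has gain $1/Q_{kk}(0)$. SERE estimates $Q_{ii}(a)$ by the positive solution $\phi_i=\phi_i(a)$ of

$$\phi_i=\frac1{a+\sum_j\theta_{ij}\tau_j},\qquad \tau_j=\frac1{1+\sum_i\theta_{ij}\phi_i}. \tag{3}$$

These are equations (22)–(23) of [1], with $a=L\alpha_m$, $\phi_{m,i}=L\phi_i$ and $\hat\psi_{m,j}=-\tau_j$.

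## III. Element-Wise Analysis Near Full Load

We first place SERE and the true channel in one framework. Five lemmas then lead to the main theorem.

### A. A Common Description

Give BS $j$ a capacity $n_j>0$, and let $\nu$ be a finite demand measure on $\mathbb T$, with total mass $|\nu|$. For $a>0$, let $\tau$ minimize

$$\Psi(\tau)=\int\log(a+S(x))\,\nu(dx)+\sum_j(\tau_j-n_j\log\tau_j),\qquad S(x)=\sum_j\theta(x-y_j)\tau_j. \tag{4}$$

This function is strictly convex and coercive in $\log\tau$. At the minimizer, define

$$Z(x)=\log(a+S(x)),\qquad Y(y)=\log\Big(1+\int\theta(x-y)e^{-Z(x)}\nu(dx)\Big).$$

Define the flow into BS $j$, the unserved demand and the idle capacity by

$$p_j(dx)=\theta(x-y_j)\tau_je^{-Z(x)}\nu(dx),\qquad U=ae^{-Z}\nu,\qquad V=\sum_j\tau_j\delta_{y_j}.$$

The stationarity condition is $\tau_j=n_je^{-Y(y_j)}$. Hence

$$\tau_j+|p_j|=n_j,\qquad U+\sum_jp_j=\nu,\qquad |V|-|U|=\sum_jn_j-|\nu|. \tag{5}$$

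We use three elementary properties.

*Monotonicity.* If $n'\ge n$, $a'\ge a$ and $\nu'\le\nu$, then $\tau'\ge\tau$. Otherwise, choose $j$ maximizing $\tau_j/\tau_j'>1$. Then $p_j\ge p_j'$, so $n_j>n_j'$, a contradiction.

We define the ZF system by letting $a\downarrow0$. By (5), the limit is nonzero exactly when $|\nu|<\sum_jn_j$. In that case it minimizes (4) with $a=0$.

*Comparison.* Take two nonzero ZF systems with the same BSs and with demands $\nu,\nu'$. Adding $\Psi(\tau)\le\Psi(\tau')$ and $\Psi'(\tau')\le\Psi'(\tau)$ gives

$$\int\log(S/S')\,d(\nu'-\nu)\ge0. \tag{6}$$

*Slow variation.* By (1), each $F\in\{Z,Y,\log S\}$ satisfies

$$|F(x)-F(x')|\le C+\eta\log(1+|x-x'|). \tag{7}$$

We study two random systems, each with $L$ uniform BSs and load $\lambda=|\nu|/L$.

- **Model I:** $n_j=1$ and $\nu=q\sum_{i\le K}\delta_{x_i}$, where $q$ and $K/L$ lie in $[1/2,1]$. For $q=1$ this is (3), with $\phi_i=e^{-Z(x_i)}$. The case $q=1$, $K=L$ is called the *square system*.
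- **Model II:** the $n_j$ are independent unit exponentials, and $\nu(dx)=\lambda\,dx$ with $\lambda\in[1/2,2]$.

Write $\bar Z=\mathbb EZ(0)$, $\bar Y=\mathbb EY(0)$, $\bar U=\mathbb E|U|/L$ and $\bar V=\mathbb E|V|/L$. Then $\bar V-\bar U=1-\lambda$.

### B. Auxiliary Results

In this subsection, $\varepsilon$ is any parameter satisfying (2), and loads are specified separately. Lemmas 1–3 are tools, and we claim no priority for them. The first is a multi-site form of the formula of [12] for one array in Poisson interference.

**Lemma 1.** *Let $a>0$, and let the users form a Poisson process of intensity $\lambda$. Put $\mathbf\Pi=(\mathbf I+\mathbf G^\dagger\mathbf G/a)^{-1}$ and draw $\mathbf z\sim\mathcal{CN}(0,\mathbf\Pi)$. Given the BS positions, $(|z_j|^2)_j$ has the law of $\tau$ in Model II. If $\mathbf g$ is the channel of an additional user at $x$, then $\mathbf g\mathbf\Pi\mathbf g^\dagger$ has the law of $S(x)$.*

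*Proof:* See Appendix A.

**Lemma 2.** *The following hold in both models.*

*(a) For every square $B$, the variables $U(B)$ and $V(B)$ have means $\bar U|B|$ and $\bar V|B|$, and variances at most $2|B|$.*

*(b) Let $F\in\{Z,Y,\log S\}$ be square integrable. Then $\mathbb EF(y_1)$, and in Model I also $\mathbb EF(x_1)$, equal $\mathbb EF(0)+O(1)$. Moreover,*
$$\mathbb E[n_1F(y_1)]=\mathbb EF(0)+O\big(1+L^{-1/2}\|F(0)\|_2\big).$$

*(c) Let $a=0$ and $\lambda\le1-\varepsilon/2$. Let $0<S'\le\sum_jn_j\theta(\cdot-y_j)$ be a random function, and let $\omega$ be a random measure bounded above by a demand measure of the model. Then*

$$\mathbb E\Big[1_{\{S>0\}}\int\log(S'/S)\,d\omega\Big]\le C\ell\,\mathbb E|\omega|+\varepsilon L.$$

*Proof:* See Appendix B.

In Lemmas 3–5, assume $\varepsilon^{2(\eta-1)}\le a\le1$ and put $r_a=a^{-1/(\eta-1)}$. Then $1\le r_a\le\sqrt L$ and $\log(1/a)\le C\ell$.

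**Lemma 3.** *In both models, $\bar U\bar V\le C\ell^4a^{1/b}$. If $\eta>3$, then for all $r\ge1$,*

$$\mathbb E\,p_1(\{x:|x-y_1|>r\})\le\frac{C\ell^4}{r}\min\{1,(r_a/r)^{\eta-3}\}. \tag{8}$$

*Proof:* See Appendix C.

**Lemma 4.** *In the square system, and in Model II with $\lambda=1-\varepsilon/4$,*
$$\mathbb E\log S(0)\ge\tfrac12\log a-C.$$
*In the square system, and in Model II with $\lambda=1+\varepsilon$,*
$$\bar Z\le\tfrac12\log a+C.$$

*Proof:* See Appendix D.

The next lemma is the central step. It shows that the typical gain is insensitive to load changes of nearly $1/r_a$. For $\eta>3$ and small $a$, this window is much wider than the window $\sqrt a$ of a co-located array.

**Lemma 5.** *Let $\eta>3$, $\sigma=\min\{1/2,\eta-3\}$ and $D=r_a\ell^{12/\sigma}$, and suppose that $\varepsilon D\ell^5\le1$. Let $\nu\le\nu^+$ be demands of the same model whose loads differ by at most $3\varepsilon$. Then the corresponding means satisfy $\bar Z\le\bar Z^++C\log\ell$.*

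*Proof:* See Appendix E.

### C. Main Result

**Theorem 1.** *In the model of Section II, under (1) and (2), every user $k$ and every $a\in[0,1]$ satisfy*

$$\mathbb E\log\frac1{Q_{kk}(a)}=\log(\varepsilon^b+\sqrt a)+O(\log\ell), \tag{9}$$

$$\mathbb E\log\frac1{\phi_k(a)}=\log(\varepsilon^b+\sqrt a)+O(\log\ell). \tag{10}$$

*Formula (10) also holds in Model I with general $q$, where $\phi_k=qe^{-Z(x_k)}$ and $\varepsilon=1-qK/L$.*

*Proof:* The proof has four stages.

*1) Reformulation.* By Lemma 2(b), the left side of (10) is $\bar Z+O(1)$ in Model I.

For the true channel, let $h_a(m)$ be the left side of (9) when there are $m$ other users. The Schur complement formula gives
$$1/Q_{kk}(a)=a+\mathbf g\mathbf\Pi\mathbf g^\dagger,$$
with $\mathbf\Pi$ formed from those users. Thus $h_a(m)$ decreases in $m$, increases in $a$, and lies in $[\log a,C]$. If $N$ is Poisson with mean $\lambda L$, Lemma 1 gives $\mathbb Eh_a(N)=\bar Z$ in Model II.

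By Chebyshev's inequality and (2),

$$\mathbb P(|N-\lambda L|\ge\varepsilon L/4)\le C\varepsilon^2. \tag{11}$$

Consequently, for $a\ge\varepsilon^{2(\eta-1)}$,

$$\bar Z\big|_{\lambda=1-\varepsilon/4}-C\le h_a(K-1)\le\bar Z\big|_{\lambda=1-2\varepsilon}+C. \tag{12}$$

*2) Upper bound.* Consider Model I, or Model II with $\lambda=1-2\varepsilon$.

If $\eta\le3$, put $a_1=\varepsilon^2$. For $a\ge a_1$, Lemma 3 gives
$$\bar V\le2\varepsilon+(\bar U\bar V)^{1/2}\le C\ell^2\sqrt a.$$
Jensen's inequality then gives $\bar Z\le\log(a+C\bar V)\le\frac12\log a+C\log\ell$.

If $\eta>3$, define $a_1$ by $\varepsilon D\ell^5=1$, so that $a_1=\varepsilon^{2b}\ell^{O(1)}$. For $a\ge a_1$, apply Lemma 5. Take $\nu^+$ to be the square system in Model I, and the load $1+\varepsilon$ in Model II. Lemma 4 again gives $\bar Z\le\frac12\log a+C\log\ell$.

With (12), this proves both upper bounds for $a\ge a_1$. Monotonicity in $a$ proves them for $a<a_1$.

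*3) Lower bound under ZF.* Let $S$ belong to the ZF system with demand $\nu$, taking $\lambda=1-\varepsilon/2$ in Model II. Let $S'$ belong to the system with regularization $a_0=(\varepsilon\ell^{-3})^{2b}$ and demand $\nu^+$. Here $\nu^+$ is the square system in Model I, and has load $1-\varepsilon/4$ in Model II. Its load is at most one, so Lemma 3 gives $\bar U'\le C\varepsilon/\ell$.

The primed system also solves the ZF equations with demand $\nu^+-U'$. By (6) and Lemma 2(c),

$$\mathbb E\Big[1_{\{S>0\}}\int\log\frac S{S'}\,d(\nu^+-\nu)\Big]\ge-\mathbb E\Big[1_{\{S>0\}}\int\log\frac{S'}S\,dU'\Big]\ge-C\varepsilon L.$$

The mass of $\nu^+-\nu$ is deterministic and at least $\varepsilon L/4$. In Model II this measure is uniform. In Model I, the means of $\log S$ and $\log S'$ at each of its atoms are within $O(1)$ of their means at the origin. This follows from Lemma 2(b), or from independence for users absent from $\nu$. Dividing by the mass and using Lemma 4 and $\mathbb E(\log S'(0))_+\le C$, we get

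$$\mathbb E[1_{\{S>0\}}\log S(0)]\ge\tfrac12\log a_0-C\ge b\log\varepsilon-C\log\ell. \tag{13}$$

In Model I, $S>0$ always holds, and (13) is the required bound.

For the true channel, let $a\downarrow0$ in Lemma 1. The limit of $\mathbf g\mathbf\Pi\mathbf g^\dagger$ is almost surely positive exactly when $N<L$. Hence the left side of (13) equals $\mathbb E[h_0(N)1_{\{N<L\}}]$, which is at most
$$h_0(K-1)\,\mathbb P(K-1\le N<L)+C.$$
This probability is $1-O(\varepsilon^2)$ by (11). Therefore $h_0(K-1)\ge b\log\varepsilon-C\log\ell$.

*4) Lower bound with regularization.* By monotonicity, the bound of stage 3 holds for every $a$. For $a\ge\varepsilon^{2b}$, Lemma 4 also gives the lower bound $\frac12\log a-C$. We use (12) for the true channel, and comparison with the square system for Model I. The larger of the two bounds completes the proof. ∎

## IV. Algorithm

Under ZF, the first loop of Algorithm 1 in [1] is

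$$\phi^{(0)}=L^{-1}\mathbf 1,\qquad\phi^{(t+1)}=\Gamma(\phi^{(t)}),\qquad \Gamma_i(\phi)=\Big(\sum_j\frac{\theta_{ij}}{1+\sum_{i'}\theta_{i'j}\phi_{i'}}\Big)^{-1}.$$

The map $\Gamma$ is increasing. It is concave, being a harmonic sum of positive affine functions, and $\Gamma(s\phi)\le s\Gamma(\phi)$ for $s\ge1$. Since $\theta\le1$, we have $\Gamma\ge L^{-1}\mathbf 1$. The iterates therefore increase to the ZF solution $\phi=\phi(0)$.

**Theorem 2.** *In the model of Section II, under (1) and (2), every $t\ge1$ satisfies*

$$\mathbb E\log\phi_k^{(t)}=b\log\min\{t,1/\varepsilon\}+O(\log\ell). \tag{14}$$

*Moreover, for $\gamma\in(0,1)$ and $t\ge\varepsilon^{-1}\ell^{C/\gamma}$,*

$$\mathbb P\big(\phi_k^{(t)}<(1-\gamma)\phi_k\big)\le\gamma. \tag{15}$$

*Proof:* For $q=1-\Delta$, let $\phi^*=q\Gamma(\phi^*)$ be the ZF solution of Model I, with field $S^*$. Its spare fraction is comparable to $\varepsilon+\Delta$. If $\Delta$ is at most a small constant $c_0\le1/2$, Theorem 1 gives

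$$\mathbb E\log\phi_k^*=-b\log(\varepsilon+\Delta)+O(\log\ell). \tag{16}$$

*1) Upper bound in (14).* We have $\phi^{(0)}\le\phi^*/q$, so induction gives $\phi^{(t)}\le q^{-t-1}\phi^*$. Take $\Delta=\min\{c_0,1/(t+1)\}$. Then $\phi^{(t)}\le4\phi^*$, and (16) applies.

*2) The residual.* A positive vector $\psi$ solves the ZF system exactly if user $i$ is given the demand

$$d_i(\psi)=\frac{\psi_i}{\Gamma_i(\psi)}=\sum_j\frac{\theta_{ij}\psi_i}{1+\sum_{i'}\theta_{i'j}\psi_{i'}}.$$

Put $e_i^{(t)}=1-d_i(\phi^{(t)})\ge0$. By (5),
$$\sum_ie_i^{(t)}=\sum_j\tau_j^{(t)}-(L-K),$$
which decreases in $t$. Also, $e_i^{(t)}\le\log(\phi_i^{(t+1)}/\phi_i^{(t)})$. We telescope, as is usual in the analysis of Sinkhorn scaling [8], [9]. Jensen's inequality gives $\mathbb E\log\phi_k^{(1)}\ge-C$, so (10) yields

$$\mathbb Ee_k^{(t)}\le C\ell/t. \tag{17}$$

*3) Lower bound in (14).* For $t\le C\ell^2$, the bound $\mathbb E\log\phi_k^{(t)}\ge-C$ suffices. Otherwise, take $\Delta=\max\{\varepsilon,\ell^2/t\}$. The field of the $t$-th iterate satisfies $S^{(t)}(x_i)=1/\phi_i^{(t+1)}$, and (6) gives

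$$\Delta\sum_i\log\frac{S^{(t)}(x_i)}{S^*(x_i)}\le\sum_ie_i^{(t)}\log\frac{S^{(t)}(x_i)}{S^*(x_i)}.$$

By Lemma 2(c) and (17), the right side has mean at most $C\Delta L$. Thus $\mathbb E\log\phi_k^{(t+1)}\ge\mathbb E\log\phi_k^*-C$, and (16) applies.

*4) Element-wise accuracy.* Take $\Delta=\varepsilon$ and put $g_i=\log(\phi_i/\phi_i^*)\ge0$. By (10) and (16), $\mathbb Eg_k\le C\log\ell$. Let $\psi=(1-\gamma)\phi+\gamma\phi^*$. Concavity gives
$$\psi+\gamma\varepsilon\phi^*\le\Gamma(\psi)\le\phi,$$
so $1-d_i(\psi)\ge\gamma\varepsilon e^{-g_i}$.

Let $A=\{i:\phi_i^{(t)}<\psi_i\}$. The function $\sum_{i\in A}d_i$ increases in the coordinates in $A$ and decreases in the others. Its value at $\phi^{(t)}$ is therefore at most its value at $\psi$. It follows that
$$\gamma\varepsilon\sum_{i\in A}e^{-g_i}\le\sum_ie_i^{(t)}.$$
By (17) and exchangeability, for every $M>0$,

$$\mathbb P(k\in A)\le\frac{C\log\ell}M+\frac{C\ell e^M}{\gamma\varepsilon t}.$$

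Choose $M=2C\gamma^{-1}\log\ell$. Since $\psi\ge(1-\gamma)\phi$, this proves (15). ∎

Each iteration costs $O(KL)$ operations. For fixed $\varepsilon$ and $\gamma$, (15) therefore justifies the quadratic complexity stated in [1] for this loop, in the sense of accuracy for most users. Conversely, by (10) and (14), stopping at $t\le1/\varepsilon$ overestimates the mean log-gain by $b\log(1/(\varepsilon t))+O(\log\ell)$. No fixed number of iterations is adequate at all loads.

## V. Performance Evaluation

We now translate Theorem 1 into rates, measured in nats. Let $P$ be the transmit power, $N_0$ the noise power, and $\rho=P/(KN_0)$.

**Corollary 1.** *Under the assumptions of Theorem 1, let $\rho\ge\varepsilon^{-2b}$. With equal-power ZF beams and no inter-subnetwork interference, the ergodic rate averaged over positions is*

$$\log\rho-b\log(1/\varepsilon)+O(\log\ell). \tag{18}$$

*With the common normalization factor of [1] and any inter-subnetwork interference, the corresponding ZF rate is at most (18).*

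*Proof:* The first rate is $\mathbb E\log(1+\rho/Q_{kk}(0))$. The Schur complement formula gives
$$\frac1{Q_{kk}(0)}\le\frac1\rho+\frac1{Q_{kk}(0)}\le\frac1{Q_{kk}(1/\rho)},$$
and (9) applies to both ends.

With a common normalization factor, the signal-to-interference-plus-noise ratio is at most $\rho K/\operatorname{tr}\mathbf Q(0)$. This is $\rho$ times the harmonic mean of the gains, which is at most their geometric mean. Convexity of $s\mapsto\log(1+\rho e^s)$ now bounds the second rate by the first. ∎

Table I lists the coefficient of $\log(1/\varepsilon)$ in the rate loss. Its last row extrapolates the bound of [7] beyond the regime $K\ll L$ for which it was derived.

**Table I. Rate-loss coefficients near full load**

| Path-loss exponent $\eta$ | 2.5 | 3 | 3.5 | 4 | 5 |
|---|---|---|---|---|---|
| Co-located array | 1 | 1 | 1 | 1 | 1 |
| Random network, by (18) | 1 | 1 | 1.25 | 1.5 | 2 |
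| Extrapolation of [7] | 1.25 | 1.5 | 1.75 | 2 | 2.5 |

These results are asymptotic. We have not computed the constants or run simulations, and we make no numerical claim for the ratios $\beta=2,4,8$ tested in [1].

## VI. Conclusion

For large random networks of single-antenna BSs on a torus, the geometric-mean ZF gain follows the co-located law, up to logarithmic factors, exactly when $\eta\le3$. For larger $\eta$, its exponent is $(\eta-1)/2$. SERE reproduces this exponent although nearby links dominate the channel. Its first loop under ZF needs about $1/(\beta-1)$ iterations, up to logarithmic factors, independently of the network size. We have not analyzed its second loop. Multi-antenna BSs also remain open, since they break the symmetry used in Lemma 4.

## Appendix A: The Proof of Lemma 1

Fix the BS positions. The density of $\mathbf z$ is

$$\pi^{-L}e^{-\|\mathbf z\|^2}\,\mathbb E\Big[\det\Big(\mathbf I+\sum_i\mathbf g_i^\dagger\mathbf g_i/a\Big)\prod_ie^{-|\mathbf g_i\mathbf z|^2/a}\Big].$$

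Put $\tau_j=|z_j|^2$ and $\mathbf\Theta_x=\operatorname{diag}(\theta(x-y_j))$, so that $S(x)=\mathbf z^\dagger\mathbf\Theta_x\mathbf z$. For a user at $x$, the weight $e^{-|\mathbf g\mathbf z|^2/a}$ has mean $a/(a+S(x))$. It tilts the covariance of $\mathbf g^\dagger$ to
$$\mathbf\Theta_x-\frac{\mathbf\Theta_x\mathbf z\mathbf z^\dagger\mathbf\Theta_x}{a+S(x)}.$$
The product of the weights thus contributes the factor $\exp(-\lambda\int S/(a+S)\,dx)$, and multiplies the intensity of the Poisson process of channels by the weight.

For a Poisson process of vectors whose intensity $\Lambda$ has finite mass and second moments,
$$\mathbb E\det\Big(\mathbf I+\sum\mathbf v\mathbf v^\dagger\Big)=\det\Big(\mathbf I+\int\mathbf v\mathbf v^\dagger d\Lambda\Big);$$
see also [13]. Indeed, by the Cauchy–Binet formula, both sides equal $\sum_m\frac1{m!}\int\det(\mathbf v_r^\dagger\mathbf v_s)_{r,s\le m}\,d\Lambda^m$.

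The density of $\tau$ is therefore

$$e^{-\sum_jn_j(\tau)}\det\Big(\mathbf I+\lambda\int\Big[\frac{\mathbf\Theta_x}{a+S}-\frac{\mathbf\Theta_x\mathbf z\mathbf z^\dagger\mathbf\Theta_x}{(a+S)^2}\Big]dx\Big),$$

where

$$n_j(\tau)=\tau_j+\lambda\int\frac{\theta(x-y_j)\tau_j}{a+S(x)}\,dx.$$

Conjugation by $\operatorname{diag}(\bar z_j)$ turns this matrix into the Jacobian $(\partial n_j/\partial\tau_{j'})$. The map $\tau\mapsto n$ is a bijection of $(0,\infty)^L$, because (4) has exactly one critical point for each $n$. Changing variables shows that $n$ has density $e^{-\sum_jn_j}$.

Finally, condition on $\mathbf\Pi$. Both $\mathbf g\mathbf\Pi\mathbf g^\dagger$ and $\mathbf z^\dagger\mathbf\Theta_x\mathbf z$ are sums of independent unit exponentials, weighted by the eigenvalues of $\mathbf\Pi\mathbf\Theta_x$. ∎

## Appendix B: The Proof of Lemma 2

*(a)* The means follow from translation invariance. For the variances, we use the Efron–Stein inequality [14, Ch. 3]. For a function $H$ of independent inputs, it gives $\operatorname{Var}H\le\sum_m\mathbb E(H-H_m)^2$ whenever $H_m$ does not depend on input $m$.

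Let $a>0$ and delete one node, whose mass $s$ is $n_j$ or $q$. By monotonicity, one of the measures $U,V$ increases and the other decreases. By (5), the two changes have total mass $s$. If $\omega$ is the absolute value of either change, translation invariance gives

$$\mathbb E\,\omega(B)^2\le\mathbb E[s\,\omega(B)]\le\mathbb E[s^2]\,|B|/L.$$

The sum of $\mathbb E[s^2]$ over the nodes is at most $2L$ in both models. The case $a=0$ follows by taking limits.

*(b)* We use a dyadic decomposition, as in the matching construction of [15]. Let $F_m$ be the average of $F$ on squares of side $r_m=2^{-m}\sqrt L$, stopping when $r_m\in[1,2)$. By (7), $|F_m-F_{m-1}|\le C\log(2+r_m)$, and the last average is within $C$ of $F$.

Let $\xi$ be $\sum_j\delta_{y_j}$, $\sum_jn_j\delta_{y_j}$ or $(L/K)\sum_i\delta_{x_i}$. On a square $B$ of side $r$, we have $\mathbb E|\xi(B)-r^2|\le Cr$. Each $F_m-F_{m-1}$ has Lebesgue integral zero. Hence

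$$\mathbb E\Big|\int F\,d\xi-|\xi|F_0\Big|\le CL+CL\sum_m\frac{\log(2+r_m)}{r_m}\le CL.$$

Now use exchangeability and $\mathbb EF_0=\mathbb EF(0)$. The ratio $|\xi|/L$ equals one in the unweighted cases. In the weighted case, it has mean one and variance at most $1/L$.

*(c)* For the square $B$ of side $r\in[1,\sqrt L]$ centered at the origin, $S(0)\ge cr^{-\eta}V(B)$. Part (a) and Chebyshev's inequality give

$$\mathbb P\big(S(0)<c\varepsilon r^{2-\eta}\big)\le C/(\varepsilon r)^2.$$

It follows that $\mathbb P(0<S(0)<s)\le C\varepsilon^{-C}s^{1/\eta}$ for $L^{-\eta}\le s\le1$.

For smaller $s$, use $S(0)\ge cL^{-\eta/2}(\sum_jn_j-|\nu|)$. In Model I the event is empty. In Model II its probability is at most $CsL^{\eta/2}\le C\sqrt s$, because $\sum_jn_j$ has density at most one. The tail bound therefore holds for all $s\le1$.

Let $H=1_{\{S>0\}}\log\big(\sum_jn_j\theta(\cdot-y_j)/S\big)$. The numerator has bounded mean. So, for sufficiently large $C_1$, the tail bound gives $\|(H(0)-C_1\ell)_+\|_2\le\varepsilon^2$.

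Partition the torus into squares of side between one and two. On each square, $H$ varies by at most $C$, and the mass of $\omega$ has bounded second moment. Cauchy–Schwarz gives
$$\mathbb E\int(H-2C_1\ell)_+\,d\omega\le C\varepsilon^2L\le\varepsilon L,$$
which proves (c). ∎

## Appendix C: The Proof of Lemma 3

For a square $B$ of side $r\in[1,\sqrt L]$, define

$$X(a)=\frac{\bar U\bar V}a,\qquad X_r(a)=\frac{\mathbb E[U(B)V(B)]}{ar^4}.$$

By Lemma 2(a),

$$|X_r(a)-X(a)|\le2/(ar^2). \tag{19}$$

Let $\chi(x-y)=r^{-4}\int1_{B+z}(x)1_{B+z}(y)\,dz$. Then $\chi\le r^{-2}1_{\{|x-y|\le r\}}$, and $\chi\ge r^{-2}/4$ when $|x-y|\le r/2$. In particular, $s\chi\le\theta$ for $s=cr^{2-\eta}$.

Let $W(u,a)=L^{-1}\mathbb E\min\Psi$ for the path loss $\theta+u\chi$. The envelope theorem gives $\partial_uW(0,a)=X_r(a)$ and $a\,\partial_aW=\bar U$.

The function $W$ is concave in $u$, since $\min\Psi$ is a minimum of concave functions. It is convex in $\log(s+u)$, since $\Psi$ is jointly convex in $\log(s+u)$ and $\log\tau$. Thus $\partial_uW$ decreases and $(s+u)\partial_uW$ increases. For $0<\delta\le1$, this gives

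$$\frac{\delta s}{1+\delta}X_r(a)\le W(\delta s,a)-W(0,a)\le\delta sX_r(a). \tag{20}$$

The difference $\bar V-\bar U$ does not depend on the path loss. Changing the path loss therefore lowers $\bar U$ by at most $\min\{\bar U,\bar V\}\le\sqrt{aX(a)}$. This bounds the rate at which the middle term of (20) can decrease in $\log a$. Moreover, $aX(a)$ increases in $a$. Applying (20) at $a$ and at $a'\ge a$, we obtain

$$X_r(a)\le(1+\delta)\Big[X_r(a')+\frac{Cr^{\eta-2}}\delta\sqrt{a'X(a')}\,\log\frac{a'}a\Big]. \tag{21}$$

Take $a'=2a$, $r=r_a$ and $\delta=1/\ell$. By (19) and (21),

$$\sqrt{X(a)}\le(1+1/\ell)\Big(\sqrt{X(2a)}+C\ell\,r_a^{(\eta-3)/2}\Big).$$

After $O(\ell)$ doublings the regularization is at least one, where $X\le2$. Hence $X(a)\le C\ell^4r_a^{(\eta-3)_+}$, which is the first claim.

Now let $\eta>3$. For $r\ge r_a$, (19) gives $X_r(a)\le C\ell^4r_a^{\eta-3}$. For $r\le r_a$, use (21) with $\delta=1$ and $a'=r^{1-\eta}$ to get $X_r(a)\le C\ell^4r^{\eta-3}$.

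On the shell $r/4<|x-y|\le r/2$, we have $\theta\le Cr^{2-\eta}\chi$. The mean flow per BS over this shell is therefore at most $Cr^{2-\eta}X_r(a)$. Summing over dyadic shells proves (8). ∎

## Appendix D: The Proof of Lemma 4

We first show that, in each of the systems of the lemma,

$$-C\le\mathbb E\log S(0)+\bar Y\le\bar Z+\bar Y\le C. \tag{22}$$

The first inequality follows from $S(y_j)\ge\theta(0)n_je^{-Y(y_j)}$ and Lemma 2(b). For the last, use $s\le e^s$ to get

$$\sum_j\int\big(Z(x)+Y(y_j)\big)\,p_j(dx)\le\sum_jn_j\int\theta(x-y_j)\,\nu(dx).$$

The right side has mean at most $CL$. Also,
$$\int Z\,dU\le\int e^Z\,dU=a|\nu|,\qquad \tau_jY(y_j)=n_jY(y_j)e^{-Y(y_j)}\le n_j.$$
Adding these bounds and using (5) gives
$$\mathbb E\Big[\int Z\,d\nu+\sum_jn_jY(y_j)\Big]\le CL.$$
Since $|\lambda-1|\le\varepsilon$ and $\|Z(0)\|_2+\|Y(0)\|_2\le C\ell$, Lemma 2(b) yields (22).

In the square system, (3) reads
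$$a\phi_i=\Big(1+\sum_j\theta_{ij}\tau_j/a\Big)^{-1},\qquad \tau_j=\Big(1+\sum_i\theta_{ij}(a\phi_i)/a\Big)^{-1}.$$
Exchanging users and BSs shows that $Z-\log a$ and $Y$ have the same law. Thus $\bar Z-\bar Y=\log a$, and (22) gives both claims.

For Model II, we use the symmetry of the true channel. With $m$ users, put
$$A(m)=\mathbb E\log(aQ_{11}),\qquad B(m)=\mathbb E\log\Pi_{11}.$$
Then $A$ increases and $B$ decreases. Also $A(L)=B(L)$, because $\mathbf G$ and $\mathbf G^\dagger$ have the same law when $m=L$. Hence $A(m+1)\le B(m)$ for $m<L$, and the reverse holds for $m\ge L$.

Let $N$ be Poisson with mean $\lambda L$. The variable $|z_1|^2$ is $\Pi_{11}$ times a unit exponential, and $\tau_1=n_1e^{-Y(y_1)}$. Lemmas 1 and 2(b) therefore give

$$\mathbb EA(N+1)=\log a-\bar Z,\qquad\mathbb EB(N)=-\mathbb EY(y_1)=-\bar Y+O(1).$$

Both variables have $L^2$ norm $O(\ell)$. Indeed, $\log a-C\le A\le0$ and $-\log(1+Cm/(aL))\le B(m)\le0$. By (11) and Cauchy–Schwarz, it follows that

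$$\bar Z-\bar Y\ge\log a-C\quad(\lambda=1-\varepsilon/4),\qquad \bar Z-\bar Y\le\log a+C\quad(\lambda=1+\varepsilon).$$

Combining these with (22) completes the proof. ∎

## Appendix E: The Proof of Lemma 5

*1) A perturbation that is hard to detect.* Let $B$ be the square of side $D$ centered at the origin, and put $m=\lfloor D/\ell^2\rfloor$. System 1 has demand $\nu$ and $L$ uniform BSs. System 2 has demand $\nu^+$ and the same BSs, except that the first $m$ are replaced by new ones. The new BSs are independent and uniform in $B$, with independent capacities drawn from the model. We call the BSs *old*, *new* or *common* accordingly.

After random relabeling, the BS configuration of System 2 has a density with respect to the uniform configuration. This density is the average of $\prod_{j\in I}(L/D^2)1_B(y_j)$ over all $m$-subsets $I$. For independent uniform $m$-subsets $I,I'$, its second moment is

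$$\mathbb E(L/D^2)^{|I\cap I'|}\le\sum_s\binom ms\Big(\frac mL\Big)^s\Big(\frac L{D^2}\Big)^s\le e^{m^2/D^2}.$$

The density is therefore within $C\ell^{-2}$ of one in $L^2$. The same calculation applies to the other $L-1$ BSs if one new BS is singled out.

Let that BS have position $y$ and capacity $n$, and put $w=Z_1-Z_2$. Independence gives $\mathbb E[nZ_1(y)]=\bar Z$. Both $nZ_1(y)$ and $nZ_2(y)$ have $L^2$ norm $O(\ell)$, and this also holds under the unperturbed law. The density bound, translation invariance and Lemma 2(b) give $\mathbb E[nZ_2(y)]=\bar Z^++O(1)$. It thus suffices to prove

$$\mathbb E[n\,w(y)]\le C\log\ell. \tag{23}$$

*2) A good event.* Let $f$ take values in $[0,1]$, equal one on $B$, vanish outside $2B$, and be $(2/D)$-Lipschitz. Define

$$\mathcal D=\sum_{s=1,2}\sum_j\int\big(f(x)-f(y_j)\big)^2\log^2(2+|x-y_j|)\,p_j^s(dx).$$

For points at distance $d$,
$$\int\big(f(x+z)-f(y_j+z)\big)^2dz\le C\min\{D^2,d^2\}.$$
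The bound (8) is at most $C\ell^4r_a^\sigma r^{-1-\sigma}$. Summing over dyadic distances, a translation-invariant system contributes to $\mathcal D$ a mean of at most
$$C\ell^6D(r_a/D)^\sigma=CD\ell^{-6}.$$

The means of $(\nu^+-\nu)(2B)$ and $\sum_{\rm old}p_j^1(2B)$ are at most $12\varepsilon D^2$ and $4mD^2/L$. Both are $O(D\ell^{-5})$. Finally, $e^{Y_2(0)}$ and $e^{Z_1(0)}/a$ have means at most $C/a$.

Apply Markov's inequality, and use stage 1 to transfer the bound on $\mathcal D$ to System 2. We obtain an event $\mathcal G$, symmetric in the new BSs and of probability $1-O(\ell^{-2})$, on which

$$\mathcal D\le D\ell^{-4},\qquad(\nu^+-\nu)(2B)+\sum_{\rm old}p_j^1(2B)\le D\ell^{-3}, \tag{24}$$

and on which $Y_2(0)$ and $Z_1(0)-\log a$ are at most $C\ell$.

Put $v_j=Y_2(y_j)-Y_1(y_j)$. We have $v_j\le Y_2(y_j)$ and $w\le Z_1-\log a$. By (7), on $\mathcal G$ both are at most $C\ell$ in $2B$. For a link with at least one endpoint in $2B$,

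$$(v_j)_+\,w(x)_+\le C\ell^2\log^2(2+|x-y_j|). \tag{25}$$

*3) Localized comparison.* Work on $\mathcal G$, and put $F=f^2w_+$ and $F_j=f(y_j)^2(v_j)_+$. Where $F>0$, we have $U_2\ge U_1$. For a common BS with $F_j>0$, we have $\tau_j^1>\tau_j^2$, and hence $|p_j^1|<|p_j^2|$. Subtracting the balance equations (5) of the two systems therefore gives

$$\sum_{\rm new}\int F\,dp_j^2\le\int F\,d(\nu^+-\nu)+\sum_{\rm old}\int F\,dp_j^1+\sum_{\rm common}\int(F-F_j)\,d(p_j^1-p_j^2). \tag{26}$$

By (24), the first two terms on the right are $O(m)$.

In the last term, split $p_j^2=p_j'+p_j''$ according to $\nu^+=\nu+(\nu^+-\nu)$. We have
$$F_j\le C\ell\big[f(x)^2+(f(x)-f(y_j))^2\big].$$
The flows $p_j''$ thus contribute at most $C\ell[(\nu^+-\nu)(2B)+\mathcal D]=O(m)$.

The remaining flows satisfy $p_j^1=e^{v_j-w}p_j'$. Hence $p_j^1-p_j'=(v_j-w)\tilde p_j$, where $0\le\tilde p_j\le p_j^1+p_j'$. For real $v,w,f,g$,

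$$(f^2w_+-g^2v_+)(v-w)\le v_+w_+(f-g)^2.$$

If $v,w\ge0$, the difference between the two sides is $(fw-gv)^2$. Otherwise, the left side is nonpositive. By (25), these flows contribute at most $C\ell^2\mathcal D=O(m)$.

The left side of (26) is therefore at most $Cm$ on $\mathcal G$. Let $p$ be the flow into the singled-out BS. Symmetry among the new BSs gives

$$\mathbb E\Big[1_{\mathcal G}\int F\,dp\Big]\le C. \tag{27}$$

*4) Conclusion.* By (8), Markov's inequality and stage 1, the event
$$\mathcal G'=\big\{p(\{x:|x-y|>\ell^7\})\le1/\ell\big\}$$
has probability $1-O(\ell^{-2})$. If $|x-y|\le\ell^7$, then $f(x)\ge1/2$, and (7) gives $w(y)\le4F(x)+C\log\ell$.

Write $n=\tau+|p|$, where $\tau$ is the idle capacity of this BS. Since $Z_2(y)\ge\log(\theta(0)\tau)$, we have $\tau w(y)\le nZ_1(y)_++C$. On $\mathcal G\cap\mathcal G'$, it follows that

$$n\,w(y)\le nZ_1(y)_++4\int F\,dp+Cn\log\ell+C.$$

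By (27), this event contributes $O(\log\ell)$ to (23). Its complement has probability $O(\ell^{-2})$ and $\|n\,w(y)\|_2=O(\ell)$, so the complement contributes $O(1)$. This proves (23). ∎
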